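# Look-Ahead Online-to-Batch Conversions without Smoothness or Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimistic online-to-batch conversion of Yan, Zhao and Zhou (2025) lets an online learner see each gradient before it moves. Its analysis uses convexity, and the error caused by looking ahead is controlled by smoothness. We ask whether look-ahead still helps when the objective is only Lipschitz, and show that it does. *(i)* With random averaging weights, the error is bounded by a change in the differential entropy of the iterates, and online gradient descent with suitably weighted gradients makes these changes telescope. *(ii)* For a $G$-Lipschitz objective on $\mathbb R^d$ with initial gap $\Delta$, the resulting method finds a $(\delta,\varepsilon)$-Goldstein stationary point with $\widetilde O(\sqrt d\,G\Delta\,\delta^{-1}\varepsilon^{-2})$ gradient queries. For $d\ll G^2/\varepsilon^2$, this improves both the dimension-free bound $O(G^2\Delta\,\delta^{-1}\varepsilon^{-3})$ and the cutting-plane bound $\widetilde O(d\,G\Delta\,\delta^{-1}\varepsilon^{-2})$. The method uses no function values and stores a constant number of vectors. *(iii)* In that range of dimensions, the bound is optimal up to logarithmic factors among randomized gradient-only methods when $\Delta\asymp\delta\varepsilon$.

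## 1 Introduction

We consider the problem
$$\min_{x\in\mathbb R^d} f(x),$$
where $f$ is $G$-Lipschitz and $f(0)-\inf f\le\Delta$. The objective may be non-smooth and non-convex. The goal is a $(\delta,\varepsilon)$-stationary point (Goldstein, 1977): a point such that some convex combination of subgradients within distance $\delta$ has norm at most $\varepsilon$.

### 1.1 Look-Ahead in Online-to-Batch Conversion

An online-to-batch (O2B) conversion builds an optimizer from an online learner. The stabilized conversion (Cutkosky, 2019) queries the gradient at the average $\bar x_t$ of the learner's decisions $x_1,\dots,x_t$, taken with weights $\alpha_1,\dots,\alpha_t$ of sum $A_t$. Building on Wang and Abernethy (2018), Yan et al. (2025) query an average $\widetilde x_t$ that does not involve $x_t$. For convex $f$, they prove
$$A_T[f(\bar x_T)-f(x^\star)]\le\sum_{t=1}^T\alpha_t\langle\nabla f(\widetilde x_t),x_t-x^\star\rangle+\sum_{t=1}^T\alpha_t\langle\nabla f(\bar x_t)-\nabla f(\widetilde x_t),x_t-x_{t-1}\rangle.\tag{1}$$

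The first sum is a *look-ahead* regret, since $x_t$ may depend on $\nabla f(\widetilde x_t)$. Online gradient descent (OGD) with step size $\eta$ normally pays $\frac\eta2\|g\|^2$ for a loss vector $g$. With look-ahead, it gains this amount.

Under smoothness, the gain covers the second sum in (1) and yields acceleration. Without smoothness, that sum can be as large as the saving, and the guarantee reverts to that of ordinary OGD. This raises our question:

> *Can a conversion profit from look-ahead when the objective is merely Lipschitz?*

### 1.2 Non-smooth Non-convex Optimization

The query complexity of convex Lipschitz problems is classical, so we test the question on non-convex ones. Two upper bounds are known for this class.

The first is dimension-free. Zhang et al. (2020) obtained $\widetilde O(G^2\Delta\delta^{-1}\varepsilon^{-3})$ queries, and Davis et al. (2022) extended this to the standard first-order oracle. Cutkosky et al. (2023) reached the same rate through an online-to-non-convex conversion. Kornowski (2026a) proved it tight for zero-respecting algorithms, in a dimension as large as the number of queries.

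The second is meant for lower dimensions. Using cutting planes and function values, Davis et al. (2022) obtained $\widetilde O(dG\Delta\delta^{-1}\varepsilon^{-2})$ queries, which is the better bound when $d\ll G/\varepsilon$. They save a further factor of $G/\varepsilon$ under weak convexity, which we do not assume.

Randomization is essential here, as deterministic methods need exponentially many queries in $d$ (Kornowski, 2026b).

### 1.3 Our Contributions

We answer the question by letting entropy pay for the look-ahead. Table 1 compares the outcome with earlier bounds.

**Table 1.** Queries per unit of $\Delta/(\delta\varepsilon)$ for Lipschitz objectives with $d\le G^2/\varepsilon^2$, ignoring logarithmic factors.

| Method | Queries | Function values | Vectors stored |
|---|---|---|---|
| Conversion (Cutkosky et al., 2023) | $G^2/\varepsilon^2$ | no | $O(1)$ |
| Cutting planes (Davis et al., 2022) | $d\,G/\varepsilon$ | yes | $\widetilde O(d)$ |
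| **Theorem 3** | $\sqrt d\,G/\varepsilon$ | no | $O(1)$ |
| **Lower bound at $\Delta\asymp\delta\varepsilon$ (Theorem 4)** | $\sqrt d\,G/\varepsilon$ | no | unlimited |

Our contributions are as follows.

- We give a look-ahead conversion for arbitrary Lipschitz objectives (Theorem 1), together with gradient weights under which its error terms telescope for OGD (Theorem 2).
- We improve the best query bound known to us for Goldstein stationarity throughout $1\ll d\ll G^2/\varepsilon^2$ (Theorem 3). For example, take $G=\Delta=1$ and $d=1/\varepsilon$. Up to logarithms, both earlier bounds give $\delta^{-1}\varepsilon^{-3}$, while ours gives $\delta^{-1}\varepsilon^{-5/2}$.
- We prove that the factor $\sqrt d\,G/\varepsilon$ cannot be improved by any gradient-only method (Theorem 4).

**Organization.** Section 2 sets up the problem and the averaging rule. Section 3 states the results, Section 4 relates them to classical methods, and Section 5 concludes. The appendices contain the proofs.

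## 2 Preliminary

### 2.1 Notations and Assumptions

**Notations.** Norms are Euclidean and logarithms are natural. A random vector with density $p$ has differential entropy $h=-\int p\log p$. We call a random vector *regular* if it has a density, a finite second moment and finite entropy.

**Assumption 1.** The function $f:\mathbb R^d\to\mathbb R$ is $G$-Lipschitz, and $f(0)-\inf f\le\Delta$.

**Definition 1.** Let $\partial f$ be the Clarke subdifferential. A point $x$ is *$(\delta,\varepsilon)$-stationary* if $\operatorname{conv}\bigcup_{\|y-x\|\le\delta}\partial f(y)$ contains a vector of norm at most $\varepsilon$.

A *gradient query* at $y$ returns $\nabla f(y)$ if $f$ is differentiable at $y$. Our results hold whatever it returns elsewhere. In the upper-bound analysis, we set $\nabla f=0$ on the null set of non-differentiability points.

### 2.2 Online-to-Batch Conversion with Random Weights

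We write $y_t$ for the query point, which plays the role of $\widetilde x_t$ in (1), and set $g_t=\nabla f(y_t)$. The learner sees $g_t$ and chooses $x_t$. The conversion then averages:
$$y_{t+1}=e^{-s_t}y_t+(1-e^{-s_t})x_t,\tag{2}$$
where $s_t$ is a fresh exponential random variable of mean $1/k$. Thus $y_t$ is a moving average of roughly the last $k$ decisions.

If $(y_t,x_t)$ has a density and a finite second moment, then (Appendix A)
$$k\,\mathbb E[f(y_{t+1})-f(y_t)]=\mathbb E\langle g_{t+1},x_t-y_{t+1}\rangle.\tag{3}$$
This is the exponential scaling identity of Zhang and Cutkosky (2024), adapted to averaging. Random mixing times also appear in Even et al. (2021), and averaging conversions for non-convex objectives in Ahn et al. (2025).

Identity (3) offers no look-ahead, because it charges $x_t$ with a gradient that the learner has not yet seen.

## 3 Look-Ahead Conversions for Lipschitz Objectives

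Section 3.1 presents the conversion, Section 3.2 combines it with OGD, and Section 3.3 gives the lower bound.

### 3.1 Paying for Look-Ahead with Entropy

Let $\chi$ be the odd function with
$$\chi'(z)=\min\{1,\max\{0,2-8|z|\}\},$$
and let $\rho(z)=z-\chi(z)$. Then $|\chi|\le3/16$, the derivative $\chi'$ is $8$-Lipschitz, and $\rho$ vanishes on $[-1/8,1/8]$. For a parameter $\tau>0$, define
$$\ell_t(x)=-\tau\log\Big(1-\chi\Big(\frac{\langle g_t,x-y_t\rangle}{\tau}\Big)\Big),\qquad z_t=\frac{\langle g_t,x_{t-1}-y_t\rangle}{\tau}.$$
The loss $\ell_t(x)$ equals $\langle g_t,x-y_t\rangle$ to first order, and it is known before $x_t$ is chosen. The following result is proved in Appendix B.1.

**Theorem 1.** *Let $f$ be Lipschitz. For any learner such that $(y_t,x_t)$ is regular, the pair $(y_{t+1},x_t)$ is regular and*
$$k\,\mathbb E[f(y_{t+1})-f(y_t)]\le\mathbb E\,\ell_t(x_t)+\tau\Big[h(y_{t+1},x_t)-h(y_t,x_t)+\frac dk\Big]+\tau\,\mathbb E\rho(z_{t+1}).$$

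**Comparison to the optimistic conversion.** The bracket replaces the gradient difference in (1). It says that the new gradient can be systematically worse for $x_t$ than the old one only if the law of the iterates spreads out. The last term is a clipping remainder, which the next update will absorb.

### 3.2 Faster Convergence to Stationary Points

We now need a learner that controls $\ell_t$ and entropy together. OGD does so if each gradient is multiplied by a suitable scalar.

For $a>0$, let $\varphi_a$ be the density of $\mathcal N(0,a)$, and define the probability densities
$$\mu_a(z)=\frac{\varphi_a(z)e^{\rho(z)}}{Z_a},\qquad\nu_a(z)=\varphi_a(z)(1-\chi(z)),$$
where $Z_a$ is a normalizing constant. Define the increasing map $\Theta_a$ by
$$\int_{-\infty}^{\Theta_a(z)}\nu_a=\int_{-\infty}^{z}\mu_a.$$
The weight of round $t$ is
$$\alpha_t=\frac{z_t-\Theta_{a_t}(z_t)}{a_t},\qquad a_t=\frac{\eta\|g_t\|^2}{\tau},\tag{4}$$
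with $\alpha_t=1$ if $g_t=0$. The next theorem is proved in Appendix B.2.

**Theorem 2.** *Let $f$ be $G$-Lipschitz and suppose $\bar a=\eta G^2/\tau\le1/64$. Let $(y_t,x_{t-1})$ be regular, and set $x_t=x_{t-1}-\eta\alpha_tg_t$. Then $\alpha_t\in[1/2,3/2]$, the pair $(y_t,x_t)$ is regular, and*
$$\mathbb E\,\ell_t(x_t)+\tau\,\mathbb E\rho(z_t)\le\frac{\mathbb E\|x_{t-1}-y_t\|^2-\mathbb E\|x_t-y_t\|^2}{2\eta}+\tau[h(y_t,x_t)-h(y_t,x_{t-1})]+\tau\xi,$$
*where $\xi=\bar a\,e^{-1/(128\bar a)}$.*

When Theorems 1 and 2 are added, the entropies and the remainders telescope. The overhead per round is $\tau(d/k+\xi)$, compared with $\eta G^2/2$ for ordinary OGD. Taking $\tau$ a logarithmic factor above $\eta G^2$ makes $\xi$ negligible, so the overhead is multiplied by roughly $d/k$. A weighted average of $k$ consecutive gradients then has norm about $G\sqrt d/k$ instead of $G/\sqrt k$.

**Algorithm 1: Look-ahead conversion with online gradient descent**

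*Input:* integers $k<T$ and parameters $\eta,\tau,r_0>0$.

1. Draw independently $y_1\sim\mathcal N(0,r_0^2I/d)$, $v_1\sim\mathcal N(0,\eta\tau I)$, and $m$ uniform on $\{2,\dots,T-k+1\}$. Set $x_0=y_1+v_1$.
2. For $t=1,\dots,T$:
   - Query $g_t=\nabla f(y_t)$ and compute $\alpha_t$ by (4).
   - Set $x_t=x_{t-1}-\eta\alpha_tg_t$.
   - Compute $y_{t+1}$ by (2).
3. Output $y_m$ and $\bar g=\sum_{t=m}^{m+k-1}\alpha_tg_t\big/\sum_{t=m}^{m+k-1}\alpha_t$.

**Convergence guarantee.** Given $\delta>0$ and $0<\varepsilon\le G$, put $r=\delta/20$ and $\Lambda=2+\max\{0,\log\frac{G}{\varepsilon\sqrt d}\}$. Choose
$$\begin{gathered}k=\Big\lceil\frac{500\,G\sqrt{d\Lambda}}{\varepsilon}\Big\rceil,\qquad N=\Big\lceil\frac{800\Delta}{\delta\varepsilon}+41+\log\frac G\varepsilon\Big\rceil,\qquad T=Nk,\\ \eta=\frac{2\delta}{\varepsilon k},\qquad\tau=\frac{r^2}{\eta d},\qquad r_0=\frac{r\varepsilon}{G}.\end{gathered}\tag{5}$$
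The proof of our main result is in Appendix B.3.

**Theorem 3.** *Under Assumption 1, Algorithm 1 with parameters (5) makes*
$$T=O\Big(\Big(\frac{\Delta}{\delta\varepsilon}+\log\frac{2G}{\varepsilon}\Big)\frac{G\sqrt{d\Lambda}}{\varepsilon}\Big)$$
*gradient queries. With probability at least $1/2$, we have $\|\bar g\|\le\varepsilon$ and $\|y_t-y_m\|\le\delta$ for all $m\le t<m+k$. On this event, $y_m$ is $(\delta,\varepsilon)$-stationary.*

**Remark 1 (Certification and cost).** The algorithm can check the event in Theorem 3. Restarting until it occurs takes at most two runs in expectation, and $\lceil\log_2(1/\gamma)\rceil$ runs succeed with probability at least $1-\gamma$. Each round uses $O(d)$ arithmetic operations and solves one monotone scalar equation. We work in exact real arithmetic and have not optimized constants.

### 3.3 Optimality of the Dependence on Dimension

The factor $\sqrt d\,G/\varepsilon$ in Theorem 3 is intrinsic to gradient queries. The proof is in Appendix C.

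**Theorem 4.** *Suppose that $n=\min\{d-1,\lfloor G^2/(64\varepsilon^2)\rfloor\}\ge16$ and $\Delta\ge13\delta\varepsilon$. For every randomized algorithm making at most $\sqrt n\,G/(640\varepsilon)$ gradient queries, there is an $f$ satisfying Assumption 1 on which its output is $(\delta,\varepsilon)$-stationary with probability at most $1/4$.*

Together with Theorem 3 and the dimension-free upper bound, this determines the gradient query complexity at $\Delta=13\delta\varepsilon$:
$$\widetilde\Theta\Big(\frac G\varepsilon\min\Big\{\sqrt d,\frac G\varepsilon\Big\}\Big).$$
In particular, no guarantee of the form $C(d,G/\varepsilon)\,(1+\Delta/(\delta\varepsilon))$ can have a smaller coefficient $C$, up to logarithmic factors.

**Remark 2 (Scope).** Theorem 4 does not cover methods that see function values. It also does not show that the complexity grows linearly in $\Delta$ at a given dimension.

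## 4 Discussions of the Method

The comparisons in this section are informal and are not used in the proofs.

### 4.1 Comparing Algorithm 1 with Corrected Heavy-Ball Methods

Yan et al. (2025) interpret optimistic methods as Heavy-Ball with corrected gradients. Their correction is a difference of gradients, which is approximately the Hessian times the last displacement.

Algorithm 1 has a similar form. With $v_t=x_{t-1}-y_t$, it reads
$$v_{t+1}=e^{-s_t}(v_t-\eta\alpha_tg_t),\qquad y_{t+1}=y_t+(e^{s_t}-1)v_{t+1}.$$
For small $a_t$ and $z_t$, we have $\alpha_t\approx1+z_t/2$, so
$$\alpha_tg_t\approx g_t+\frac{1}{2\tau}g_tg_t^\top v_t.$$
Under the density proportional to $e^{-kf/\tau}$, integration by parts gives $\mathbb E\nabla^2f=\frac k\tau\mathbb E[\nabla f\nabla f^\top]$. Since the displacement is about $v_t/k$, our correction imitates an optimistic one while remaining meaningful when no Hessian exists.

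### 4.2 Comparing Algorithm 1 with Piecewise Deterministic Samplers

The weights (4) are inspired by the balance principle of the bouncy particle sampler (Peters and de With, 2012; Bouchard-Côté et al., 2018). There, velocity changes along the gradient offset the transport of a Gibbs measure. Monmarché (2016) used such processes for simulated annealing.

The sampler reflects its velocity only while moving uphill. We use a monotone map that gives every gradient a weight of at least $1/2$, so that the weighted gradients form a stationarity certificate. Our analysis needs no mixing estimate.

## 5 Conclusion

Look-ahead remains useful for objectives that are neither smooth nor convex. With random averaging, its price is a change of entropy, and weighted OGD turns this into a faster method for Goldstein stationarity.

Two questions remain open. The first is whether Theorem 3 is tight when $\Delta\gg\delta\varepsilon$. The second is whether function values allow a smaller coefficient for general Lipschitz objectives.

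## References

- K. Ahn, G. Magakyan, A. Cutkosky. General framework for online-to-nonconvex conversion: Schedule-free SGD is also effective for nonconvex optimization. *ICML*, 2025.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- A. Bouchard-Côté, S. Vollmer, A. Doucet. The bouncy particle sampler: A nonreversible rejection-free Markov chain Monte Carlo method. *JASA*, 2018.
- G. Braun, C. Guzmán, S. Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. *IEEE Trans. Inf. Theory*, 2017.
- A. Cutkosky. Anytime online-to-batch, optimism and acceleration. *ICML*, 2019.
- A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.
- D. Davis, D. Drusvyatskiy, Y. T. Lee, S. Padmanabhan, G. Ye. A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions. *NeurIPS*, 2022.
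- M. Even et al. A continuized view on Nesterov acceleration for stochastic gradient descent and randomized gossip. *NeurIPS*, 2021.
- A. Goldstein. Optimization of Lipschitz continuous functions. *Math. Program.*, 1977.
- G. Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026a.
- G. Kornowski. The exponential price of determinism in nonsmooth nonconvex optimization. arXiv:2609.23837, 2026b.
- P. Monmarché. Piecewise deterministic simulated annealing. *ALEA*, 2016.
- E. Peters, G. de With. Rejection-free Monte Carlo sampling for general potentials. *Phys. Rev. E*, 2012.
- J.-K. Wang, J. Abernethy. Acceleration through optimistic no-regret dynamics. *NeurIPS*, 2018.
- Y.-H. Yan, P. Zhao, Z.-H. Zhou. Optimistic online-to-batch conversions for accelerated convergence and universality. *NeurIPS*, 2025. arXiv:2511.06597.
- J. Zhang, H. Lin, S. Jegelka, S. Sra, A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. *ICML*, 2020.
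- Q. Zhang, A. Cutkosky. Random scaling and momentum for non-smooth non-convex optimization. *ICML*, 2024.

## Appendix A. Useful Equations for Random Averaging

Fix a round and write $(y,x,s,y')=(y_t,x_t,s_t,y_{t+1})$. Assume that $(y,x)$ has a density and a finite second moment. Let $y(u)=x+e^{-u}(y-x)$, so that $y'=y(s)$. The linear map $(y,x)\mapsto(y(u),x)$ has determinant $e^{-du}$. Hence $(y(u),x)$ and $(y',x)$ have densities and finite second moments.

Since $\Pr(s>u)=e^{-ku}$, every Borel function $\phi$ of at most linear growth satisfies
$$\mathbb E\phi(y',x)=\int_0^\infty ke^{-ku}\,\mathbb E\phi(y(u),x)\,\mathrm du=k\,\mathbb E\int_0^s\phi(y(u),x)\,\mathrm du.\tag{6}$$

By the theorems of Rademacher and Fubini, almost surely $f$ is differentiable at $y(u)$ for almost every $u$. The Lipschitz function $u\mapsto f(y(u))$ then has derivative $\langle\nabla f(y(u)),x-y(u)\rangle$ almost everywhere. Taking $\phi(y,x)=\langle\nabla f(y),x-y\rangle$ in (6) proves (3).

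Finally, let $v_{t+1}=x_t-y_{t+1}$. We have $v_{t+1}=e^{-s}(x_t-y_t)$ and $y_{t+1}-y_t=(1-e^{-s})(x_t-y_t)$. The moments $\mathbb Ee^{-2s}=\frac k{k+2}$ and $\mathbb E(1-e^{-s})^2=\frac2{(k+1)(k+2)}$ give
$$\mathbb E\|x_t-y_t\|^2=\Big(1+\frac2k\Big)\mathbb E\|v_{t+1}\|^2,\qquad\mathbb E\|y_{t+1}-y_t\|^2\le\frac2{k^2}\,\mathbb E\|v_{t+1}\|^2.\tag{7}$$

## Appendix B. Proofs for Sections 3.1 and 3.2

### B.1 Proof of Theorem 1

We keep the notation of Appendix A. Let $q$ and $p$ be the densities of $(y,x)$ and $(y',x)$, and set
$$\phi(y,x)=\chi\big(\langle\nabla f(y),x-y\rangle/\tau\big).$$
Consider the almost surely positive random variable
$$W=\frac{p(y',x)}{q(y,x)}\,e^{-ds}\,(1-\phi(y,x))\exp\Big(k\int_0^s\phi(y(u),x)\,\mathrm du\Big).$$

We first show that $\mathbb EW\le1$. Integrate against $q(y,x)\,ke^{-ks}$, and for fixed $(x,s)$ change variables from $y$ to $y'$, with $\mathrm dy'=e^{-ds}\,\mathrm dy$. For fixed $(y',x)$, define
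$$\lambda(u)=k\big[1-\phi(x+e^{u}(y'-x),x)\big]\ge\tfrac{13}{16}k.$$
Since $y(u)=x+e^{s-u}(y'-x)$, we obtain
$$\mathbb EW\le\iint p(y',x)\int_0^\infty\lambda(s)\exp\Big(-\int_0^s\lambda(u)\,\mathrm du\Big)\mathrm ds\,\mathrm dy'\,\mathrm dx=1.$$

Next we check integrability. The difference $\log W-\log p(y',x)$ is integrable, because $(y,x)$ is regular and $|\phi|\le3/16$. The positive part of $\log W$ is at most $W$, so it is integrable. The negative part of $\log p(y',x)$ is integrable because $p$ has a finite second moment. Thus $\log W$ is integrable and $(y',x)$ is regular.

Jensen's inequality gives $\mathbb E\log W\le0$. By (6) and $\mathbb Es=1/k$, this reads
$$\mathbb E\phi(y',x)\le-\mathbb E\log(1-\phi(y,x))+h(y',x)-h(y,x)+\frac dk.$$
Here $\phi(y',x)=\chi(z_{t+1})$ and $-\tau\log(1-\phi(y,x))=\ell_t(x_t)$. Moreover, (3) states that
$$k\,\mathbb E[f(y_{t+1})-f(y_t)]=\tau\,\mathbb E\chi(z_{t+1})+\tau\,\mathbb E\rho(z_{t+1}).\tag{8}$$
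Combining the last two displays proves the theorem. ∎

### B.2 Proof of Theorem 2

We first record two scalar estimates.

**Lemma 1.** *For $0<a\le1/64$ and $z\in\mathbb R$,*
$$z-\tfrac32a\le\Theta_a(z)\le z-\tfrac12a,\qquad\log Z_a\le a\,e^{-1/(128a)}.$$

*Proof.* Let $c\in\{1/2,3/2\}$ and $u=z-ca$. Direct differentiation gives
$$\frac{\mathrm d}{\mathrm dz}\log\frac{\mu_a(z)}{\nu_a(z-ca)}=1-c+[\chi'(u)-\chi'(z)]+\frac{\chi'(u)\chi(u)}{1-\chi(u)}.$$
In absolute value, the bracket is at most $8ca\le3/16$ and the last term is at most $3/13$. These bounds sum to less than $1/2$. The density ratio is therefore increasing for $c=1/2$ and decreasing for $c=3/2$.

Two probability densities with a monotone ratio cross once, so their distribution functions are ordered:
$$\int_{-\infty}^{z-3a/2}\nu_a\le\int_{-\infty}^{z}\mu_a\le\int_{-\infty}^{z-a/2}\nu_a.$$
This proves the bounds on $\Theta_a$.

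For the second claim, note that $\rho$ is odd and $|\rho(z)|\le\max\{0,|z|-1/8\}$. Also, $\varphi_a(u+1/8)\le e^{-1/(128a)}\varphi_a(u)$ for $u\ge0$. Hence
$$Z_a-1\le2\int_0^\infty(\cosh u-1)\,\varphi_a(u+1/8)\,\mathrm du\le e^{-1/(128a)}(e^{a/2}-1)\le a\,e^{-1/(128a)}.\qquad∎$$

*Proof of Theorem 2.* Since $a_t\le\bar a$, Lemma 1 gives $\alpha_t\in[1/2,3/2]$.

Fix $y_t$ with $g_t\ne0$, and let $z^+=\langle g_t,x_t-y_t\rangle/\tau$. By (4),
$$z^+=z_t-a_t\alpha_t=\Theta_{a_t}(z_t).$$
The update leaves the component orthogonal to $g_t$ unchanged. Thus $x_{t-1}\mapsto x_t$ is a $C^1$ diffeomorphism with Jacobian determinant $D_t=\mu_{a_t}(z_t)/\nu_{a_t}(z^+)$. Expanding the two densities,
$$\begin{aligned}\tau\log D_t&=\tau\,\frac{(z^+)^2-z_t^2}{2a_t}+\tau\rho(z_t)-\tau\log(1-\chi(z^+))-\tau\log Z_{a_t}\\&=\frac{\|x_t-y_t\|^2-\|x_{t-1}-y_t\|^2}{2\eta}+\tau\rho(z_t)+\ell_t(x_t)-\tau\log Z_{a_t}.\end{aligned}\tag{9}$$
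If $g_t=0$, the last expression still equals $\tau\log D_t$, with $D_t=1$ and $Z_0=1$.

We have $\|x_t-x_{t-1}\|\le\frac32\eta G$, so $(y_t,x_t)$ has a finite second moment and (9) is integrable. Changing variables for each fixed $y_t$ shows that $(y_t,x_t)$ has a density, with
$$h(y_t,x_t)=h(y_t,x_{t-1})+\mathbb E\log D_t.$$
Taking expectations in (9) and using $\log Z_{a_t}\le\xi$ finishes the proof. ∎

### B.3 Proof of Theorem 3

**Parameters.** By (5),
$$\bar a=\frac{1600\,G^2d}{\varepsilon^2k^2}\le\frac1{128\Lambda},\qquad\frac{k\xi}{d}\le\frac{1600\,G^2}{\varepsilon^2k}e^{-\Lambda}\le\frac{3.2\,G}{\varepsilon\sqrt d}e^{-\Lambda}\le3.2e^{-2}<\frac12.$$
The pair $(y_1,x_0)$ is a non-degenerate Gaussian. By induction, Theorems 1 and 2 apply in every round. In particular, $f$ is almost surely differentiable at every query.

**A potential.** With $v_t=x_{t-1}-y_t$, we have $h(y_t,x_{t-1})=h(y_t,v_t)$. Define
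$$\Psi_t=k\,\mathbb Ef(y_t)-\tau\,\mathbb E\rho(z_t)+\frac{\mathbb E\|v_t\|^2}{2\eta}-\tau h(y_t,v_t).$$
Adding Theorems 1 and 2 and using the first relation in (7) gives
$$\Psi_{t+1}-\Psi_t\le-\frac{\mathbb E\|v_{t+1}\|^2}{\eta k}+\frac{3\tau d}{2k}.\tag{10}$$

**Boundary terms.** Since $v_1$ is symmetric and independent of $y_1$, we have $\mathbb E\rho(z_1)=0$ and $h(y_1,v_1)=h(y_1)+h(v_1)$. Also, $\mathbb Ef(y_1)\le f(0)+Gr_0$. At the other end, (8) gives
$$k\,\mathbb Ef(y_{T+1})-\tau\,\mathbb E\rho(z_{T+1})=k\,\mathbb Ef(y_T)+\tau\,\mathbb E\chi(z_{T+1})\ge k\inf f-\tau.$$
Entropy is subadditive, and $\mathbb E\|v\|^2/(2\eta)-\tau h(v)$ is minimized by $\mathcal N(0,\eta\tau I)$, which is the law of $v_1$. Therefore,
$$\Psi_1-\Psi_{T+1}\le k(\Delta+Gr_0)+\tau+\tau[h(y_{T+1})-h(y_1)].\tag{11}$$

Let $V^2=\frac1T\sum_{t=1}^T\mathbb E\|v_{t+1}\|^2$. By (7) and the Cauchy–Schwarz inequality,
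$$\sum_{t=1}^T\big(\mathbb E\|y_{t+1}-y_t\|^2\big)^{1/2}\le\sqrt2\,NV.\tag{12}$$
Thus $(\mathbb E\|y_{T+1}\|^2)^{1/2}\le r_0+\sqrt2NV$. An isotropic Gaussian maximizes entropy for a given second moment, so
$$h(y_{T+1})-h(y_1)\le d\log\Big(1+\frac{\sqrt2NV}{r_0}\Big)\le d\Big(\log\frac G\varepsilon+\frac{\sqrt2NV}{r}\Big).\tag{13}$$

**Bounding $V$.** Sum (10) over $t$, insert (11) and (13), and multiply by $\eta/N$. The parameters satisfy
$$\eta\tau d=r^2,\qquad\eta k\Delta=\frac{800\Delta}{\delta\varepsilon}r^2,\qquad\eta kGr_0=40r^2.$$
We obtain
$$V^2\le\frac{r^2}{N}\Big(\frac{800\Delta}{\delta\varepsilon}+41+\log\frac G\varepsilon\Big)+\sqrt2\,rV+\frac32r^2\le\frac52r^2+\sqrt2\,rV,$$
which implies $V\le5r/2$.

**The certificate.** Define
$$Q=\|v_m\|+\|v_{m+k}\|+\sum_{t=m}^{m+k-1}\|y_{t+1}-y_t\|.$$
The index $m$ is independent of the trajectory and uniform on $T-k$ values. Each increment belongs to at most $k$ windows. By (12) and $N\ge41$,
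$$\mathbb EQ\le\frac{T}{T-k}(2+\sqrt2)V<9r=0.45\,\delta.$$
By Markov's inequality, $Q\le\delta$ with probability at least $1/2$. On this event, every query in the window lies within $\delta$ of $y_m$. Furthermore,
$$\eta\sum_{t=m}^{m+k-1}\alpha_tg_t=x_{m-1}-x_{m+k-1}=(y_m+v_m)-(y_{m+k}+v_{m+k})$$
has norm at most $Q$. Since $\alpha_t\ge1/2$, the vector $\bar g$ is a convex combination of these gradients, and $\|\bar g\|\le2\delta/(\eta k)=\varepsilon$. ∎

## Appendix C. Proof of Theorem 4

We hide a classical convex instance behind a fine staircase, so that most exact gradients carry no information. Random erasure of gradients is familiar from stochastic lower bounds (Arjevani et al., 2023). Here it is produced by the objective itself. The final counting argument follows the idea of Braun et al. (2017).

In this appendix, $x_i$ denotes a coordinate of $x$, $e_i$ is a coordinate vector, and $T\le\sqrt nG/(640\varepsilon)$ is the number of queries.

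**Random staircases.** For $w>0$ and an integer $J\ge1$, a *$(w,J)$-staircase* is the following random function. Shift the grid $w\mathbb Z$ by a uniform amount in $[0,w)$. Split each cell into $J$ equal intervals and select one uniformly, independently across cells. The staircase is continuous, equals the identity on the grid, and has slope $J$ on selected intervals and slope $0$ elsewhere.

It is nondecreasing and stays within $w$ of the identity. Near a fixed point it is almost surely affine, with slope $J$ with probability $1/J$. Its slopes at points pairwise more than $w$ apart are independent.

**The instance.** All of the following random objects are independent. Let $\theta$ be uniform on $\{\pm1\}^n$, let $b_1,\dots,b_n$ be uniform on $[0,\delta\varepsilon/4]$, and set
$$F(x)=\max\Big\{-12\delta\varepsilon,\ \max_{i\le n}\big(b_i-3\varepsilon\sqrt n\,\theta_ix_i\big)\Big\}.$$

Let $R:\mathbb R^d\to\mathbb R^d$ clip each coordinate to $[-J,J]$ and then apply a $(1/J,J)$-staircase to it. Put $\omega(x)=\langle\zeta,R(x)\rangle$, where $\zeta$ is uniform in a ball about the origin. We take this ball so small that $\omega$ is always $\varepsilon/2$-Lipschitz and $|\omega|\le\delta\varepsilon/8$.

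Finally, let $M=\lfloor G/(8\varepsilon\sqrt n)\rfloor\ge1$, and let $S$ be a $(w,M)$-staircase with $w\le\delta\varepsilon/8$. The values of $J$ and $w$ are fixed below. Define
$$f(x)=S(U(x))-2\varepsilon x_d,\qquad U(x)=F(x)+2\varepsilon x_d+\omega(x).$$
The Lipschitz constant of $f$ is at most
$$M\big(3\sqrt n+\tfrac52\big)\varepsilon+2\varepsilon\le8M\varepsilon\sqrt n\le G.$$
Since $|f-F|\le\delta\varepsilon/4$, we also have $f(0)-\inf f\le13\delta\varepsilon$. Thus Assumption 1 holds.

**Stationary points reveal $\theta$.** Let $K=\{x:F(x)=-12\delta\varepsilon\}$ and
$$u=e_d+\frac1{\sqrt n}\sum_{i\le n}\theta_ie_i,\qquad\|u\|=\sqrt2.$$
On the open complement of $K$, the function $U$ is locally decreasing along $u$, because $-3\varepsilon+2\varepsilon+\varepsilon/\sqrt2<0$. As $S$ is nondecreasing, every gradient $g$ of $f$ there satisfies $\langle g,u\rangle\le-2\varepsilon$. The same holds for Clarke subgradients and their convex combinations, which therefore have norm at least $\sqrt2\,\varepsilon$.

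Hence a $(\delta,\varepsilon)$-stationary point $\hat x$ lies within $\delta$ of $K$. Every $x\in K$ has $\theta_ix_i\ge4\delta/\sqrt n$ for all $i\le n$, so
$$\#\{i\le n:\theta_i\hat x_i\le0\}\le n/16.\tag{14}$$

**Reduction to an erasure oracle.** Consider the following ideal oracle. At each new query $x$, it tosses a coin with success probability $1/M$. It returns $M(\nabla F(x)+2\varepsilon e_d)-2\varepsilon e_d$ on success and $-2\varepsilon e_d$ on failure. It repeats its answer at repeated queries. All these answers lie in a finite set that does not depend on the instance.

Fix the algorithm's random seed. The set $\mathcal Q$ of points it can query while receiving answers from this finite set is finite and independent of the instance. Let $E$ be the event that:

1. $F$ is affine near each point of $\mathcal Q$;
2. $R$ is constant near each point of $\mathcal Q$;
3. the values of $U$ at distinct points of $\mathcal Q$ are more than $w$ apart.

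The first condition holds almost surely, since the offsets $b_i$ break ties. As $J\to\infty$, with probability tending to one, the second condition holds and $R$ is injective on $\mathcal Q$. Whenever $R$ is injective on $\mathcal Q$, so is $U$, almost surely in $\zeta$. By dominated convergence over the seed, we can choose $J$ and then $w$ so that $\Pr(E)\ge0.99$.

The event $E$ does not depend on $S$. On $E$, the slopes $S'(U(x))$ for $x\in\mathcal Q$ are conditionally independent and equal $M$ with probability $1/M$. The gradients of $f$ on $\mathcal Q$ then have exactly the law of the ideal answers. So the probability that the output satisfies (14) exceeds its value under the ideal oracle by at most $0.01$.

**Few signs are exposed.** Under the ideal oracle, condition on the seed and on $b$. At a successful query $x$, scan the unexposed indices $i\le n$ in decreasing order of $b_i+3\varepsilon\sqrt n\,|x_i|$. Expose each $\theta_i$ in turn, and stop once $\theta_ix_i\le0$ or no index remains.

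If the scan stops at index $i$, the $i$-th piece of $F$ at $x$ dominates every piece still unexposed. Thus the answer is determined by the exposed signs, and the unexposed signs remain independent and uniform.

Each exposure ends the scan with probability at least $1/2$. Since $M\ge G/(16\varepsilon\sqrt n)$, the expected total number of exposed signs is at most $2T/M\le n/20$. With probability at least $0.9$, the number $n'$ of unexposed signs therefore exceeds $n/2$.

In that case, condition on the transcript. Each unexposed index satisfies $\theta_i\hat x_i\le0$ independently with probability at least $1/2$, whereas (14) requires fewer than $n'/8$ such indices. By Hoeffding's inequality, this has probability at most
$$e^{-9n'/32}\le e^{-9n/64}<0.11.$$

The overall success probability is at most $0.01+0.1+0.11<1/4$. Hence some realization of $f$ has success probability at most $1/4$. ∎
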